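# A Sharp Convergence Criterion for Modified Hestenes-Stiefel Conjugate Gradient Methods with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract** The Hestenes-Stiefel (HS) method can be made globally convergent by keeping its parameter nonnegative, or by bounding its absolute value by the Fletcher-Reeves parameter $\beta_k^{\rm FR}$. We show that these repairs are the two ends of one sharp condition when each step minimizes the objective function on the search ray. Truncate the HS parameter to $[-a\beta_k^{\rm FR},b\beta_k^{\rm FR}]$, with finite $a\ge0$ and $b\ge1$. Then $\liminf\|g_k\|=0$ for all problems with a bounded level set and a Lipschitz gradient, in all dimensions, if and only if $ab\le1$. More generally, we give a necessary and sufficient condition for every locally Lipschitz formula in the norm ratio and the angle of successive gradients that reduces to the linear method, has a restart property, and is nonnegative at obtuse angles. A formula violating the condition fails on a $C^2$ problem on which each search ray has only one stationary point. For the same formulas we also find the exact condition, which is more restrictive, for the search that stops at the first stationary point.

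**Keywords** conjugate gradient method; exact line search; global convergence; necessary and sufficient condition; counterexample.

**MR(2020) Subject Classification** 90C30; 65K05

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, with gradient $g$. A conjugate gradient method for minimizing $f$ has the form

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2),\tag{1.1}$$

where $g_k=g(x_k)$ and $t_k>0$. The Fletcher-Reeves (FR) [7] and Hestenes-Stiefel (HS) [9] parameters are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm HS}=\frac{g_k^{\rm T}(g_k-g_{k-1})}{d_{k-1}^{\rm T}(g_k-g_{k-1})},$$

with $\|\cdot\|$ the Euclidean norm. A line search is exact if $g_{k+1}^{\rm T}d_k=0$. In that case the HS method coincides with the Polak-Ribière-Polyak method. The two standard exact searches are global minimization and Curry's rule [3]:

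**(G)** $t_k$ minimizes $f(x_k+td_k)$ over $t\ge0$;

**(C)** $t_k$ is the smallest positive stationary point of $t\mapsto f(x_k+td_k)$.

The FR method converges globally with exact searches [14] and with suitable strong Wolfe searches [1], but it can take long sequences of short steps. The HS method escapes from such steps, because $\beta_k^{\rm HS}$ is small when $g_k$ is close to $g_{k-1}$. However, Powell [11] showed that its gradients can stay away from zero. Gilbert and Nocedal [8] proved convergence for two classes of parameters. The first is given by $|\beta_k|\le\beta_k^{\rm FR}$. The second consists of nonnegative parameters with a restart property, called Property $(*)$. Dai et al. [5] showed by examples that neither nonnegativity nor boundedness of the level set can be dropped from the second result. Recently Diao [6] gave a two-dimensional example, with unbounded level sets, in which the HS method fails with steps to the first local minimizer, for any prescribed Wolfe constants.

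Many modifications of $\beta_k^{\rm HS}$ have been designed to fall into one of the two classes. Following [13], Wei, Huang and Tao [12] proposed

$$\beta_k^{\rm HS*}=(1-\cos^2\alpha_k)\frac{\|g_k\|^2}{d_{k-1}^{\rm T}(g_k-g_{k-1})},\tag{1.2}$$

where $\alpha_k$ is the angle between $g_k$ and $g_{k-1}$. Their aim was to gain convergence while keeping the behavior of HS. This leaves the question of exactly how much the HS formula has to be changed.

In this paper we answer that question for both exact searches. We replace the angle factor in (1.2) by a function $\phi$ of $\|g_k\|/\|g_{k-1}\|$ and $\cos\alpha_k$, subject to conditions (F1)–(F3) below, which HS and (1.2) satisfy. Convergence is required in all dimensions, for all problems with a bounded level set and a Lipschitz gradient. The answers are as follows.

- With rule (G), the method converges if and only if either $\phi\ge0$, or $\phi\le1$ at all acute angles and $|\inf\phi|\cdot\sup\phi\le1$. Otherwise no exact line search makes it convergent.
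- With rule (C), the method converges if and only if either $\phi\ge0$ or $|\phi|\le1$.

Rule (G) therefore admits convergent formulas outside both classes of [8], and we know of no earlier theorem that covers them. The reason lies in the angle $\alpha_k$. In a nonconvergent run, global minimization eventually permits a distinctly obtuse angle only immediately after a negative parameter.

Our counterexamples use the idea, due to Powell [11] and developed for quasi-Newton methods in [4, 10], of prescribing an asymptotically cyclic orbit and then interpolating a function. Here the construction has to work for an arbitrary formula and arbitrarily close to the threshold.

Section 2 describes the methods. Section 3 proves the convergence results. Section 4 constructs the counterexamples and completes the criteria, and Section 5 concludes.

## 2. Algorithm and preliminaries

Write $q_k=\|g_k\|/\|g_{k-1}\|$ and $c_k=\cos\alpha_k$. For a function $\phi:(0,\infty)\times[-1,1]\to\mathbb R$, let

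$$\beta_k=\phi_k\frac{\|g_k\|^2}{d_{k-1}^{\rm T}(g_k-g_{k-1})},\qquad \phi_k=\phi(q_k,c_k).\tag{2.1}$$

The HS formula has $\phi=1-c/q$, and (1.2) has $\phi=1-c^2$. We say that $\phi$ is of *HS type* if

**(F1)** $\phi$ is locally Lipschitz, and $\phi(q,0)=1$ for all $q$;

**(F2)** $0\le\phi(1,1)<1$;

**(F3)** $\phi(q,c)\ge0$ whenever $c\le0$.

By (F1), the method with exact searches is the linear conjugate gradient method on strictly convex quadratics. Condition (F2) is a weak form of Property $(*)$, which corresponds to $\phi(1,1)=0$. Condition (F3) excludes negative values only in a region where the HS factor is at least one. Throughout the paper $\phi$ is of HS type. We define

$$a=\max\{0,-\inf\phi\},\qquad b=\sup\phi,\qquad b_+=\sup\{\phi(q,c):q>0,\ c\ge0\}.$$

These numbers may be infinite, and $1\le b_+\le b$.

**Algorithm 2.1**

Step 0. Choose $x_1$, and put $d_1=-g_1$, $k=1$.

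Step 1. Stop if $g_k=0$. Otherwise find $t_k$ by rule (G) or rule (C), using the same rule throughout.

Step 2. Put $x_{k+1}=x_k+t_kd_k$. If $g_{k+1}\neq0$, form $d_{k+1}$ from (1.1) and (2.1).

Step 3. Increase $k$ by one and return to Step 1.

**Assumption A** The set $\Omega=\{x:f(x)\le f(x_1)\}$ is bounded. Its diameter is denoted by $D$.

**Assumption B** There is $L>0$ such that $\|g(x)-g(y)\|\le L\|x-y\|$ for all $x,y$ in a neighborhood of $\Omega$.

We call $\phi$ *globally convergent* with a given rule if, for every $n$ and all $f,x_1$ satisfying these assumptions, every infinite run has

$$\liminf_{k\to\infty}\|g_k\|=0.\tag{2.2}$$

Only infinite runs are considered below. Since $\Omega$ is compact, there is $\rho_0>0$ such that

$$f(x+v)\le f(x)+g(x)^{\rm T}v+\tfrac L2\|v\|^2\qquad(x\in\Omega,\ \|v\|\le\rho_0).\tag{2.3}$$

Exact searches give $g_k^{\rm T}d_k=-\|g_k\|^2$ and $\beta_k=\phi_k\beta_k^{\rm FR}$. Put

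$$w_k=\frac{g_k}{\|g_k\|^2},\quad p_k=\frac{d_k}{\|g_k\|^2},\quad P_k=\|p_k\|,\quad s_k=x_{k+1}-x_k=\tau_kp_k,\quad f_k=f(x_k).$$

Then $\tau_k>0$, $g_k^{\rm T}p_k=-1$, and

$$p_k=-w_k+\phi_kp_{k-1},\qquad P_k^2=\phi_k^2P_{k-1}^2+\|g_k\|^{-2}.\tag{2.4}$$

In this notation, Zoutendijk's condition [14] reads as follows.

**Lemma 2.1** *Under Assumptions A and B, with either rule, $\sum_kP_k^{-2}<\infty$. In particular $P_k\to\infty$ and $\tau_k\le D/P_k\to0$.*

**Proof** Up to its first stationary point, the function $\tau\mapsto f(x_k+\tau p_k)$ decreases. The corresponding segment lies in $\Omega$, so the derivative there is at most $-1+L\tau P_k^2$. Hence rule (C) gives $f_k-f_{k+1}\ge1/(2LP_k^2)$, and rule (G) gives at least as much. Sum over $k$. □

## 3. Global convergence results

Assumptions A and B hold throughout this section. The theorems are proved by contradiction, so we study a run with

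$$\|g_k\|\ge\gamma>0\qquad\text{for all }k.\tag{3.1}$$

The letter $C$ denotes positive constants independent of $k$. Under (3.1) the points $(q_k,c_k)$ stay in a compact rectangle, on which $\phi$ is Lipschitz. Also $|q_k-1|+|c_k-1|\le3\|g_k-g_{k-1}\|/\gamma$. Therefore

$$|\phi_k-1|\le C|c_k|,\qquad |\phi_k-\phi(1,1)|\le C\|s_{k-1}\|.\tag{3.2}$$

From (2.4) we obtain

$$0\le P_{k+1}-|\phi_{k+1}|P_k\le\frac1{\gamma^2P_{k+1}}.\tag{3.3}$$

Let $u_k=p_k/P_k$ and $h_k=u_k^{\rm T}(x_k-x_1)$, so that $|h_k|\le D$. The first lemma combines the estimate for $u_{k+1}-u_k$ in [8] with the classical argument that bounds the length of a confined curve by its total curvature [2].

**Lemma 3.1** *Suppose that (3.1) holds. If $\phi_{k+1}\ge0$, then*

$$\|s_k\|\le h_{k+1}-h_k+\frac{2D}{\gamma P_{k+1}}.$$

**Proof** By (2.4), $u_{k+1}=\zeta u_k-w_{k+1}/P_{k+1}$ with $\zeta\ge0$. Taking norms gives $|1-\zeta|\le1/(\gamma P_{k+1})$. Thus $\|u_{k+1}-u_k\|\le2/(\gamma P_{k+1})$. The claim follows from the identity

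$$h_{k+1}-h_k=\|s_k\|+(u_{k+1}-u_k)^{\rm T}(x_{k+1}-x_1).\qquad\square$$

**Lemma 3.2** *With either rule, (3.1) implies $\liminf\phi_k<0$.*

**Proof** Suppose that $\liminf\phi_k\ge0$. By (F2) and (3.2), there are $\vartheta\in(0,1)$ and $C_1>0$ with $\phi_{k+1}\le\vartheta e^{C_1\|s_k\|}$. Put $U_k=P_ke^{-C_1h_k}$. By (3.3) and Lemma 2.1, $P_{k+1}=(1+o(1))|\phi_{k+1}|P_k$.

If $\phi_{k+1}\ge0$, Lemma 3.1 gives $U_{k+1}\le(\vartheta+o(1))U_k$. On the remaining indices $\phi_{k+1}=o(1)$, and

$$U_{k+1}\le(1+o(1))|\phi_{k+1}|e^{2C_1D}U_k=o(U_k).$$

Hence $U_k\to0$, which contradicts $P_k\to\infty$. □

We first record the two known cases [8, 14] in the form needed here.

**Theorem 3.1** *If $\phi$ is of HS type and either $\phi\ge0$ or $|\phi|\le1$, then $\phi$ is globally convergent with either rule.*

**Proof** Assume (3.1). The first case contradicts Lemma 3.2. In the second case (2.4) gives $P_k^2\le k/\gamma^2$, which contradicts Lemma 2.1. □

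The next two lemmas use global minimization. The first compares $x_{k+1}$ with a nearby point of the preceding ray.

**Lemma 3.3** *Suppose that (3.1) holds and rule (G) is used. For all large $k$ with $\phi_k\ge0$, we have $c_{k+1}\ge-C\tau_k$.*

**Proof** By (2.4),

$$x_{k+1}+\tau_kw_k=x_{k-1}+(\tau_{k-1}+\tau_k\phi_k)p_{k-1}.$$

This point lies on the ray on which $x_k$ minimizes $f$. Since $\tau_k\to0$, inequality (2.3) applies at $x_{k+1}$ for large $k$. It gives

$$f_k\le f_{k+1}+\tau_kq_{k+1}c_{k+1}+\frac{L\tau_k^2}{2\gamma^2}.$$

As $f_{k+1}\le f_k$, we get $q_{k+1}c_{k+1}\ge-L\tau_k/(2\gamma^2)$. Finally, $q_{k+1}$ is bounded away from zero. □

The second lemma shows that a distinctly negative parameter forces a decrease of order $1/P_{k-1}$, much more than Lemma 2.1 provides.

**Lemma 3.4** *Suppose that (3.1) holds and rule (G) is used. Fix $\eta>0$, let $J=\{k:\phi_k\le-\eta\}$, and put $\theta_k=\tau_{k-1}/|\phi_k|$ for $k\in J$. For all large $k\in J$ we have $\|s_{k-1}\|\ge1/C$ and*

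$$f(x_k+\theta_kp_k)\le f_{k-1}-\theta_k\frac{c_k}{q_k}+\frac C{P_{k-1}^2}.\tag{3.4}$$

*Moreover, $\sum_{k\in J}1/P_{k-1}<\infty$.*

**Proof** Let $k\in J$. By (F3), $c_k>0$. By (3.2) and (F2),

$$1\le Cc_k,\qquad \eta\le C\|s_{k-1}\|.$$

Since $\phi_k$ is bounded, $\theta_k=\|s_{k-1}\|/(|\phi_k|P_{k-1})$ lies between two fixed positive multiples of $1/P_{k-1}$. By (2.4),

$$x_k+\theta_kp_k=x_{k-1}-\theta_kw_k.$$

Applying (2.3) at $x_{k-1}$ proves (3.4). By rule (G), the left side of (3.4) is at least $f_{k+1}$. Hence $f_{k-1}-f_{k+1}\ge1/(CP_{k-1})$ for large $k\in J$. The series $\sum_k(f_{k-1}-f_{k+1})$ converges, which proves the last claim. □

We can now prove the main convergence result.

**Theorem 3.2** *Let $\phi$ be of HS type, with $b_+=1$, $b<\infty$ and $ab\le1$. Then $\phi$ is globally convergent with rule (G).*

**Proof** Assume (3.1), and consider only large $k$. There is $C_2>0$ such that

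$$\phi_k\ge0\quad\Longrightarrow\quad\phi_{k+1}\le1+C_2\tau_k.\tag{3.5}$$

For $c_{k+1}\ge0$ this follows from $b_+=1$. For $c_{k+1}<0$ it follows from (3.2) and Lemma 3.3. Define

$$V_k=\begin{cases}P_k-C_2h_k,&\phi_k\ge0,\\ bP_k+C_2D,&\phi_k<0.\end{cases}$$

In both cases $V_k\ge P_k-C_2D\ge P_k/2$. Let $J$ be the set in Lemma 3.4 with $\eta=1/(2b)$. Let $\iota_k=1$ if $k+1\in J$, and $\iota_k=0$ otherwise. We claim that

$$V_{k+1}\le V_k+2C_2D\,\iota_k+C/P_{k+1}.\tag{3.6}$$

*Case 1: $\phi_k\ge0$ and $\phi_{k+1}\ge0$.* By (3.3), (3.5) and $\tau_kP_k=\|s_k\|$,

$$P_{k+1}\le P_k+C_2\|s_k\|+C/P_{k+1}.$$

Lemma 3.1 now gives (3.6).

*Case 2: $\phi_k<0\le\phi_{k+1}$.* By (3.3),

$$V_{k+1}\le P_{k+1}+C_2D\le bP_k+C_2D+C/P_{k+1}=V_k+C/P_{k+1}.$$

*Case 3: $\phi_{k+1}<0$.* By (3.3),

$$V_{k+1}\le b|\phi_{k+1}|P_k+C_2D+C/P_{k+1}.$$

If $k+1\notin J$, the sum of the first two terms is at most $P_k/2+C_2D\le P_k-C_2D\le V_k$. If $k+1\in J$, we use $b|\phi_{k+1}|\le ab\le1$ to bound that sum by $P_k+C_2D\le V_k+2C_2D$.

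This proves (3.6). Since $V_k\ge P_k/2$, it follows that

$$\Big(1-\frac{2C}{P_{k+1}^2}\Big)V_{k+1}\le\Big(1+\frac{4C_2D\,\iota_k}{P_k}\Big)V_k.$$

The series $\sum P_k^{-2}$ and $\sum\iota_k/P_k$ converge by Lemmas 2.1 and 3.4. Therefore $V_k$ is bounded, which contradicts $P_k\to\infty$. □

Inequality (3.4) also gives a result for the unmodified method. It shows that, for HS, the unimodal search functions of the next section cannot be replaced by convex ones. For the BFGS method, in contrast, Dai [4] found a counterexample with convex search functions.

**Theorem 3.3** *Let $f\in C^2(\mathbb R^n)$ satisfy Assumption A, and apply the HS method with exact line search. If every function $t\mapsto f(x_k+td_k)$ is convex on $[0,\infty)$, then (2.2) holds.*

**Proof** Assumption B holds, and the steps obey (G). Assume (3.1). By Lemma 3.2, the set $J$ is infinite for some $\eta>0$. For $k\in J$, the HS formula gives $c_k/q_k=1+|\phi_k|$. By convexity, the left side of (3.4) is at least $f_k-\theta_k$. Thus, for large $k\in J$,

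$$f_k-f_{k-1}+\tau_{k-1}\le C/P_{k-1}^2.$$

Put $s=\|s_{k-1}\|$ and $\Phi(t)=(g(x_{k-1}+tu_{k-1})-g_{k-1})^{\rm T}u_{k-1}$. Then $\Phi(0)=0$, $\Phi'\ge0$ and $\Phi(s)=1/P_{k-1}$. Also $\int_0^s\Phi=f_k-f_{k-1}+\tau_{k-1}$. Hence

$$\frac1{2P_{k-1}^2}=\int_0^s\Phi\Phi'\le\frac C{P_{k-1}^2}\max_{[0,s]}\Phi'.$$

So $\max\Phi'$ is bounded away from zero, and so is $s$ by Lemma 3.4. The Hessian is uniformly continuous on bounded sets. Therefore $\int_0^s\Phi'=1/P_{k-1}$ is bounded away from zero along $J$, a contradiction. □

## 4. Counterexamples and the convergence criteria

In our examples the iterates approach a coordinate axis. They take a long step along it, take several short steps, and then reverse. We first describe the limiting data.

A *pattern* of length $r$ consists of numbers $\xi_k$ and vectors $G_k\in\mathbb R^{2r}$, $k\in\mathbb Z$, with the following properties.

**(P1)** $0<\xi_1<\dots<\xi_r\le2$, and $\xi_{k+r}=-\xi_k$.

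**(P2)** $G_1,\dots,G_{2r}$ are linearly independent, $G_{k+2r}=G_k$, and $G_{i+r}^{\rm T}G_{j+r}=G_i^{\rm T}G_j$.

**(P3)** Let $\bar\phi_k$ be the value of $\phi$ for the successive gradients $G_{k-1},G_k$. Then $\bar\phi_1,\dots,\bar\phi_{r-1}>0$ and $\bar\phi_1\cdots\bar\phi_r=-\lambda$, where $\lambda>1$.

Put $\gamma_k=\|G_k\|$, $\Pi_0=1$, $\Pi_k=\bar\phi_k\Pi_{k-1}$ and $\omega_k=1/(\gamma_k^2\Pi_k)$. Then $\omega_1,\dots,\omega_{r-1}>0>\omega_r$ and $\omega_{k+r}=-\omega_k/\lambda$. Define

$$Z_k(\xi)=\sum_{i>k}\omega_i(\xi-\xi_i)G_i,\qquad M_{kj}=G_j^{\rm T}Z_k(\xi_j),\qquad m_j=M_{jj}.\tag{4.1}$$

The graph of the affine map $Z_k$ will approximate the $k$th search line, and $M_{kj}$ will approximate the value of $f$ on that line at $\xi_j$. From (4.1),

$$Z_{k-1}(\xi_k)=Z_k(\xi_k),\qquad M_{j-1,j}=m_j,\qquad M_{k+r,j+r}=M_{kj}/\lambda.$$

The values decrease up to the end of each step if

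$$m_1>\dots>m_r>0,\qquad M_{rr}>M_{r,r-1}>\dots>M_{r1}>m_1/\lambda.\tag{4.2}$$

They increase beyond the end of each step if

$$M_{kj}<M_{k,j+1}\qquad(0\le k<j<r).\tag{4.3}$$

**Lemma 4.1** *Let $\phi$ take the values $\phi_-<0$, $\phi_*>0$, $\phi_+>0$ at points $(q_-,c_-)$, $(q_*,c_*)$, $(q_+,c_+)$ of $(0,\infty)\times(-1,1)$. Suppose that*

$$|\phi_-|\,\phi_*\,\phi_+^{\,l}>1\tag{4.4}$$

*for an integer $l\ge0$. Then there is a pattern of length $r=2l+4$ satisfying (4.2). If $l=0$ or $c_+>0$, it can be chosen to satisfy (4.3) as well.*

**Proof** Note that $c_->0$ by (F3). We construct the Gram matrix of $G_1,\dots,G_{2r}$ in the form

$$\Gamma=\begin{pmatrix}K&E\\E&K\end{pmatrix},$$

with symmetric blocks $K$ and $E$. This form gives the inner product identity in (P2). The numbers $\bar\phi_k$, $\omega_k$ and $M_{kj}$ depend only on the entries of $\Gamma$ and on the $\xi_j$, so we may compute with them before checking that $\Gamma$ is positive definite. Four small parameters $\gamma_2,\eta,\mu,\sigma$ will be fixed, in this order.

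*Step 1: the prescribed entries.* Call the indices $4,6,\dots,r$ special. Put $\gamma_j=1$ for odd $j$ with $3\le j<r$, and $\gamma_j=q_+$ for special $j<r$. Put $\gamma_r=q_-$ and $\gamma_1=q_-q_*$. Define

$$K_{jj}=\gamma_j^2,\qquad K_{r-1,r}=q_-c_-,\qquad K_{j-1,j}=q_+c_+\quad(j<r\text{ special}),$$

$$K_{ir}=(r-i)\eta\quad(i\le r-2),$$

and let $K_{ij}=\eta^2$ for all other $i<j$. Define

$$E_{1r}=\gamma_1\gamma_rc_*,\qquad E_{1,r-1}=\gamma_1\gamma_{r-1}c_-c_*.$$

The entries $E_{2j}=E_{j2}$ are unknowns. The other entries of $E$, apart from those fixed by symmetry, are zero. Finally put $\xi_j=1+\sigma e_j$ for $1\le j\le r$. Here $e_1=0$, and $e_j-e_{j-1}$ equals $\eta^3$ for special $j$ and $1$ otherwise.

We have $\bar\phi_1=\phi_*$, $\bar\phi_r=\phi_-$, and $\bar\phi_j=\phi_+$ for the other $l$ special indices. At $\eta=0$ the remaining $\bar\phi_j$ equal one, by (F1). Hence, for any fixed $\gamma_2$, (4.4) gives (P3) when $\eta$ is small. None of the $\bar\phi_j$ depends on the unknowns.

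*Step 2: the unknown entries.* We require

$$m_j=\mu-j\sigma^2\qquad(1\le j\le r).\tag{4.5}$$

Summing the geometric series in (4.1) gives

$$m_j=\sigma S_j-\frac{\lambda}{\lambda^2-1}\sum_{i=1}^r\omega_i(\xi_i+\xi_j)E_{ij}.$$

Here $\sigma S_j$ collects the terms of (4.1) with $\xi_i>0$. The number $S_j$ is continuous in $\eta$ and does not involve $\sigma$ or the unknowns. For $j\ne2$, equation (4.5) determines $E_{2j}$. The equation for $j=2$ then determines $E_{22}$. For fixed $\gamma_2$, the solution is continuous in $(\eta,\mu,\sigma)$ near the origin.

*Step 3: positive definiteness.* Take $\eta=\mu=\sigma=0$. Then $\lambda$, the $\Pi_j$, and the $\omega_j$ with $1\le j\le r$, $j\neq2$, do not depend on $\gamma_2$, whereas $1/\omega_2=\gamma_2^2\Pi_2$. As $\gamma_2\to0$, Step 2 gives

$$E_{2j}=O(\gamma_2^2)\quad(j\ne2),\qquad E_{22}=O(\gamma_2^4).$$

So the matrix $(\Gamma_{ij}/\gamma_i\gamma_j)$ tends to a matrix that is block diagonal after a permutation. Its blocks have the forms

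$$(1),\qquad\begin{pmatrix}1&c_+\\c_+&1\end{pmatrix},\qquad\begin{pmatrix}1&c_-&c_-c_*\\c_-&1&c_*\\c_-c_*&c_*&1\end{pmatrix}.$$

The last form occurs on the indices $(r-1,r,r+1)$ and $(2r-1,2r,1)$, and its determinant is $(1-c_-^2)(1-c_*^2)$. All the blocks are therefore positive definite. Fix $\gamma_2$ so small that $\Gamma$ is positive definite. It remains so for small $(\eta,\mu,\sigma)$, and we obtain a pattern whenever these three parameters are small and positive.

*Step 4: the inequalities.* For $0\le k<j\le r$, (4.1) gives

$$M_{rj}=m_j-\sigma R_j,\qquad R_j=\sum_{j<i\le r}\omega_i(e_j-e_i)K_{ij},$$

$$M_{kj}=m_j+\sigma T_{kj},\qquad T_{kj}=\sum_{k<i<j}\omega_i(e_j-e_i)K_{ij}.$$

We have $R_r=0$ and $R_{r-1}=|\omega_r|q_-c_-\eta^3>0$. For $j\le r-2$,

$$R_j=|\omega_r|(e_r-e_j)(r-j)\eta+O(\eta^2),\qquad e_r-e_j\ge1.$$

Hence $R_1>\dots>R_r$ for small $\eta>0$.

Suppose next that $l=0$ or $c_+>0$, so that all entries of $K$ are positive. For $0\le k<j<r$,

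$$T_{k,j+1}-T_{kj}=(e_{j+1}-e_j)\sum_{k<i\le j}\omega_iK_{i,j+1}+\sum_{k<i<j}\omega_i(e_j-e_i)(K_{i,j+1}-K_{ij}).$$

The first part is positive. A term of the second sum can be negative only if $j$ is special and $i=j-1$. That term is $O(\eta^3)$, while in this case $e_{j+1}-e_j=1$ and the first part is at least $\omega_j\eta^2$. Thus $T_{k,j+1}>T_{kj}$ for small $\eta>0$.

Fix such an $\eta$, and then a small $\mu>0$. By (4.5), the $m_j$ decrease strictly and differ by $O(\sigma^2)$. Also $M_{r1}-m_1/\lambda\to\mu(1-1/\lambda)>0$ as $\sigma\to0$. The asserted inequalities follow for small $\sigma>0$. □

The next lemma turns a pattern into an actual run, including the initial steepest descent step.

**Lemma 4.2** *Suppose that a pattern of length $r$ satisfies (4.2). Then there are $f\in C^2(\mathbb R^{2r+1})$, equal to a strictly convex quadratic outside a ball, and a starting point for which Algorithm 2.1 with rule (C) has $\inf_k\|g_k\|>0$. Every step ends at a strict local minimizer along the search ray. If (4.3) also holds, this is the only stationary point on the ray.*

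**Proof** Write $x=(\xi,z)\in\mathbb R\times\mathbb R^{2r}$.

*Step 1: a model function.* For $0\le k<r$, choose $F_k\in C^\infty(\mathbb R)$ such that $F_k(\xi_j)=M_{kj}$ for all $j$, $F_k'(\xi_k)=-1/\Pi_k$, and

$$F_k'<0\ \text{ on }[\xi_k,\xi_{k+1}),\qquad F_k'(\xi_{k+1})=0<F_k''(\xi_{k+1}).\tag{4.6}$$

We also require $F_0'<0$ on $(-\infty,\xi_0]$. If (4.3) holds, we further require $F_k'>0$ on $(\xi_{k+1},\infty)$.

These choices are possible because the finitely many prescribed values are strictly ordered in the required way. For $k\ge1$, the interval $[\xi_k,\xi_{k+1}]$ carries only the values $m_k>m_{k+1}$. For $k=0$ it carries, from left to right, the values $\lambda M_{rr},\dots,\lambda M_{r1},m_1$, which decrease by (4.2). The values to the right of $\xi_{k+1}$ are ordered by (4.3).

Extend the family by $F_{k+r}(\xi)=F_k(-\xi)/\lambda$. The identities $F_k(\xi_j)=M_{kj}$, $F_k'(\xi_k)=-1/\Pi_k$ and $F_k'(\xi_{k+1})=0$ then hold for all $k$. Since $F_{k-1}(\xi_k)=F_k(\xi_k)$, the functions

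$$\psi_k(\xi)=\frac{F_{k-1}(\xi)-F_k(\xi)}{\omega_k(\xi-\xi_k)}$$

are smooth, and $\psi_{k+2r}=\psi_k$. Moreover $\psi_k(\xi_j)=G_k^{\rm T}G_j$. This follows from (4.1) if $\xi_j\ne\xi_k$, and from $\psi_k(\xi_k)=1/(\omega_k\Pi_k)=\gamma_k^2$ otherwise.

By linear independence, there is a unique smooth $G:\mathbb R\to\mathbb R^{2r}$ with $G(\xi)^{\rm T}G_k=\psi_k(\xi)$ for all $k$. It satisfies

$$G(\xi_j)=G_j,\qquad G(\xi)^{\rm T}Z_k(\xi)=\sum_{i>k}\big(F_{i-1}(\xi)-F_i(\xi)\big)=F_k(\xi).\tag{4.7}$$

Our model function is $G(\xi)^{\rm T}z$.

*Step 2: an exact orbit.* Put $\varepsilon_k=1/|\Pi_k|$, so that $\varepsilon_{k+r}=\varepsilon_k/\lambda$. Let $N$ be a large multiple of $2r$. The constants in the $O$-terms below are independent of $k\ge N$ and of $N$. Choose $C_0$ with $|G_k^{\rm T}Z_{k-1}'|\le(C_0-1)\varepsilon_k$ for all $k$. The sequences $(\nu_k)_{k\ge N}$ with $\nu_N=0$ and $|\nu_k|\le C_0\varepsilon_k$ form a compact convex set $X\subset\ell^\infty$.

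Given $\nu\in X$, put $g_k=(\nu_k,G_k)$. For $k>N$, form $w_k$ and $\phi_k$ from these vectors as in Section 2. By (F1), $\phi_k=\bar\phi_k(1+O(\varepsilon_k^2))$. For $k\ge N$ define

$$\widehat\Pi_k=\Pi_k\prod_{i>k}\frac{\bar\phi_i}{\phi_i},\qquad p_k=\widehat\Pi_k\Big((1,0)+\sum_{i>k}\frac{w_i}{\widehat\Pi_i}\Big).$$

Then $\widehat\Pi_k=\phi_k\widehat\Pi_{k-1}$, and hence $p_k=-w_k+\phi_kp_{k-1}$ for $k>N$. Since the tails are geometric, $p_k=\pi_k(1,v_k)$, where

$$\pi_k=\Pi_k(1+O(\varepsilon_k^2)),\qquad v_k=Z_k'+O(\varepsilon_k^3).\tag{4.8}$$

For large $N$, the map that replaces $\nu_k$ by $-G_k^{\rm T}v_{k-1}$ for all $k>N$ therefore sends $X$ into itself. It is continuous, because the products and series converge uniformly on $X$ and $\varepsilon_k\to0$. By Schauder's theorem it has a fixed point, which we use from now on. Thus $g_k^{\rm T}p_{k-1}=0$ for $k>N$.

Put

$$z_k=-\sum_{i\ge k}(\xi_{i+1}-\xi_i)v_i,\qquad x_k=(\xi_k,z_k),\qquad \ell_k(\xi)=\big(\xi,\ z_k+(\xi-\xi_k)v_k\big).$$

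Then $x_{k+1}=\ell_k(\xi_{k+1})$. Since $\xi_{k+1}-\xi_k$ has the sign of $\Pi_k$, the vector $x_{k+1}-x_k$ is a positive multiple of $p_k$. Finally, $Z_{i+1}(\xi_{i+1})-Z_i(\xi_i)=(\xi_{i+1}-\xi_i)Z_i'$, so (4.8) gives

$$z_k=Z_k(\xi_k)+O(\varepsilon_k^3).\tag{4.9}$$

*Step 3: correcting the gradients.* The gradient of the model at $x_k$ is $(G'(\xi_k)^{\rm T}z_k,G_k)$. Differentiating (4.7) yields

$$0=F_{k-1}'(\xi_k)=G'(\xi_k)^{\rm T}Z_k(\xi_k)+G_k^{\rm T}Z_{k-1}'.$$

By (4.8) and (4.9), the error $\delta_k=\nu_k-G'(\xi_k)^{\rm T}z_k$ is thus $O(\varepsilon_k^3)$ for $k>N$. Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Set

$$\Psi(\xi,z)=\sum_{k>N}\delta_k(\xi-\xi_k)\,\chi\Big(\frac{|\xi-\xi_k|}{\rho}\Big)\chi\Big(\frac{\|z-z_k\|}{\rho\varepsilon_k}\Big).$$

The vectors $Z_k(\xi_k)/\varepsilon_k$ have period $2r$, and they are nonzero because $m_k>0$. The nodes $\xi_1,\dots,\xi_{2r}$ are distinct, and $\varepsilon_{k+2r}=\varepsilon_k/\lambda^2$. Hence, for a small fixed $\rho>0$ and large $N$, the terms of $\Psi$ have disjoint supports, and $\|z\|$ is comparable to $\varepsilon_k$ on the $k$th support. It follows that

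$$\partial_\xi^i\partial_z^j\Psi=O(\|z\|^{3-j})\qquad(i+j\le2,\ z\ne0).\tag{4.10}$$

In particular $\Psi\in C^2$, with vanishing derivatives on the axis $z=0$.

The function $\hat f(\xi,z)=G(\xi)^{\rm T}z+\Psi(\xi,z)$ has gradient $g_k$ at $x_k$ for every $k>N$. Therefore $(\hat f\circ\ell_k)'(\xi_{k+1})=0$ for $k\ge N$. On $\ell_k([-10,10])$ we have $z=O(\varepsilon_k)$, and also $v_k=O(\varepsilon_k)$. So (4.7)–(4.10) give

$$\hat f\circ\ell_k=F_k+O(\varepsilon_k^3)\quad\text{in }C^2[-10,10].$$

There are only $2r$ different functions $F_k/\varepsilon_k$. Consequently, for large $N$, every $\hat f\circ\ell_k$ inherits on $[-10,10]$ the derivative signs imposed on $F_k$ in Step 1. Near $\xi_{k+1}$ this follows from the positive second derivative and the exact zero of the first derivative. Elsewhere it follows by compactness.

*Step 4: the level sets and the starting point.* Put $o=\ell_N(0)$ and $\tilde p=\phi_{N+1}p_N$. The vector $\tilde p$ is a positive multiple of $(1,v_N)$. Define

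$$Q(x)=1+\frac{\|x-o\|^2}{18\|\tilde p\|},\qquad \tilde\chi(x)=\chi\Big(\frac{\|x-o\|}8\Big),\qquad f=\tilde\chi\hat f+(1-\tilde\chi)Q.$$

For large $N$, the following facts hold on every line $\ell_k$. If $|\xi|\le3$, then $f=\hat f$. If $|\xi|\ge3$, the distance to $o$ has positive derivative with respect to $|\xi|$. On the support of $\tilde\chi$ we have $|\xi|\le8$ and $\hat f<1\le Q$.

For $|\xi|\ge3$, differentiation with respect to $|\xi|$ along the line gives

$$f'=\tilde\chi\hat f'+(1-\tilde\chi)Q'+\tilde\chi'(\hat f-Q).$$

Here $Q'>0$ and the last term is nonnegative. Hence $f'>0$ on any end of the line on which $\hat f'>0$ for $3\le|\xi|\le10$. So $f\circ\ell_N$ has negative derivative on all of $(-\infty,\xi_{N+1})$. If (4.3) holds, then on each search ray $f$ has positive derivative everywhere beyond $x_{k+1}$.

Start the algorithm at the point $o-9\tilde p/\|\tilde p\|$ of $\ell_N$. The gradient there is $-\tilde p/\|\tilde p\|^2$, so the first normalized direction is $\tilde p$. The first search ends at $x_{N+1}$. The first two gradients are orthogonal, so by (F1) the next normalized direction is $-w_{N+1}+\tilde p=p_{N+1}$. By induction the algorithm visits $x_{N+1},x_{N+2},\dots$. The gradient norms at these points are at least $\min_j\gamma_j>0$. □

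We now combine the two halves of the analysis.

**Theorem 4.1** *Let $\phi$ be of HS type. The following statements are equivalent.*

*(i) $\phi$ is globally convergent with rule (G).*

*(ii) Under Assumptions A and B, (2.2) holds for every run with exact line search in which each search ray has exactly one stationary point.*

*(iii) Either $a=0$, or $b_+=1$ and $ab\le1$.*

*If (iii) fails, then (ii) fails for a $C^2$ function. If $a>0$ and $ab>1$, nine variables suffice.*

**Proof** Statement (iii) implies (i) by Theorems 3.1 and 3.2, since $a>0$ and $ab\le1$ force $b<\infty$. Statement (i) implies (ii), since the minimum on a search ray is attained at a stationary point.

Suppose that (iii) fails, so that $a>0$. If $ab>1$, choose values $\phi_-<0<\phi_*$ with $|\phi_-|\phi_*>1$, and take $l=0$ and $(q_+,c_+)=(1,0)$. Otherwise $b_+>1$. In that case choose any negative value $\phi_-$, take $(q_*,c_*)=(1,0)$, and choose a value $\phi_+>1$ with $c_+>0$. Then (4.4) holds for large $l$.

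By continuity, all the points can be taken with $|c|<1$. Lemmas 4.1 and 4.2 now give a counterexample to (ii) in $4l+9$ variables. □

**Theorem 4.2** *A formula $\phi$ of HS type is globally convergent with rule (C) if and only if either $\phi\ge0$ or $|\phi|\le1$. Otherwise it fails on a $C^2$ function with bounded level sets, with every step ending at the first local minimizer.*

**Proof** Sufficiency is Theorem 3.1. Suppose that neither condition holds. Then $a>0$, and $a>1$ or $b>1$. If $a>1$, the example of Theorem 4.1 applies. If $b>1$, choose a negative value $\phi_-$ and a value $\phi_+>1$, both at points with $|c|<1$. Take $(q_*,c_*)=(1,0)$ and $l$ large. Lemma 4.1 provides (4.2) whatever the sign of $c_+$, and Lemma 4.2 gives the counterexample. □

Table 4.1 applies these theorems to four families of HS type. The first is the truncated formula

$$\beta_k=\max\{-a\beta_k^{\rm FR},\ \min\{\beta_k^{\rm HS},\,b\beta_k^{\rm FR}\}\},\qquad 0\le a\le\infty,\quad 1\le b\le\infty.\tag{4.11}$$

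Its constants $a,b$ agree with those of Section 2, and $b_+=1$. The two methods of [8] are $(a,b)=(0,\infty)$ and $(a,b)=(1,1)$, the ends of the curve $ab=1$, $b\ge1$. The second family rescales the old gradient, in the spirit of [12, 13]:

$$\beta_k=\frac{g_k^{\rm T}\big(g_k-\min\{1,\kappa q_k\}\,g_{k-1}\big)}{d_{k-1}^{\rm T}(g_k-g_{k-1})},\qquad\kappa\ge1.\tag{4.12}$$

Here $\phi=1-c\min\{1/q,\kappa\}$, so $a=\kappa-1$, $b=\kappa+1$ and $b_+=1$. The last two families have $a=0$ when $\kappa=0$, and $a>0$, $b=\infty$ when $\kappa>0$.

| Formula | Rule (G) | Rule (C) |
|---|---|---|
| (4.11) | $a=0$ or $ab\le1$ | $a=0$ or $a\le b=1$ |
| (4.12) | $\kappa\le\sqrt2$ | $\kappa=1$ |
| $(1-\kappa)\beta_k^{\rm HS*}+\kappa\beta_k^{\rm HS}$, $\ 0\le\kappa\le1$ | $\kappa=0$ | $\kappa=0$ |
| $\max\{\beta_k^{\rm HS},-\kappa\}$, $\ \kappa\ge0$ | $\kappa=0$ | $\kappa=0$ |

Table 4.1 Necessary and sufficient conditions for global convergence

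## 5. Conclusion

We have determined which formulas of HS type converge globally under each of the two standard exact line searches. With the first stationary point, the two classes of Gilbert and Nocedal are the only convergent ones. With global minimization there is a larger class, governed by the product condition $ab\le1$, and no other choice among stationary points can enlarge it. The criteria concern convergence in all dimensions, and we have not determined the least dimension in which a given formula fails. They do not cover formulas that violate (F1)–(F3) or that involve further data such as $\|d_{k-1}\|$.
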